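\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\cut}{\operatorname{cut}}

\title{The Price of Smoothness in\\ Deterministic Local Hypergraph Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local clustering seeks the cluster around a seed node while reading little of the rest of the network. The guarantees for capacity releasing diffusion (CRD) and its hypergraph extension (HG-CRD) hold from every seed in the cluster, but they require \emph{smoothness}: each subset with at most half of the cluster's volume must be $\rho$ times better connected to the rest of the cluster than to the outside. Both take $\rho$ at least logarithmic in the cluster volume $N$. In this paper, we show that no deterministic local algorithm can avoid this logarithm and still make $O(N)$ probes from a worst-case seed. We also find the exact exponent for constant smoothness. For every $\rho>1$ and $\varepsilon>0$, such algorithms need $\Omega(N^{1+1/\rho-\varepsilon})$ probes to see more than one percent of the cluster. This holds in graphs and for clique motifs of any fixed size, even with constant internal conductance. Conversely, if the internal conductance exceeds the external conductance by a large enough constant factor, then $O(N^{1+1/\rho})$ probes and unbounded computation suffice for approximate recovery, for any motif size. Finally, on a class of well-separated clusters where the deterministic bound is still polynomially superlinear, a randomized algorithm needs only $O(N\log N)$ probes.
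\end{abstract}

\section{Introduction}

Local clustering algorithms are attractive because their cost is tied to the cluster and not to the network that contains it. Each guarantee of this kind assumes something about the cluster. It is natural to ask which assumptions belong to the analysis of one algorithm and which belong to the problem.

Capacity releasing diffusion (CRD)~\cite{crd} and its extension to motif hypergraphs by Ibrahim and Gleich (HG-CRD)~\cite{hgcrd} make two assumptions. The first is a \emph{gap} between the internal and external conductance of the cluster. The second is \emph{smoothness}: every subset with at most half of the volume has $\rho$ times more hyperedges to the rest of the cluster than to the outside. These diffusions double their mass about $\log N$ times on a cluster of volume $N$, and some mass leaks in each round. Their analyses therefore take $\rho=\Omega(\log N)$. This is a strong demand, since even a single node may then have only an $O(1/\log N)$ fraction of its hyperedges leave the cluster. One could hope that a better algorithm would notice the leaks, discard them, and work with constant $\rho$.

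In this paper, we show that no deterministic algorithm can do so at linear cost, and we determine the cost of constant smoothness. The example is a graph whose nodes are combinatorial boxes. The target cluster contains the boxes around a hidden point. A step away from the seed removes one element from one side of a box, so it rarely loses that point. These losses accumulate, and nothing that the algorithm has read tells it which steps caused them. Our contributions are as follows.
\begin{itemize}
\item For fixed $\rho\ge1$ and motif size, deterministic local algorithms need $\Omega(N^{1+1/\rho-\varepsilon})$ probes from a worst-case seed. They need $\omega(N)$ probes whenever $\rho=o(\log N)$ (Theorems~\ref{thm:exact} and~\ref{thm:uniform}).
\item The exponent is tight for $\rho>1$ and a large constant gap, if only probes are counted (Theorem~\ref{thm:upper}). This upper bound does not depend on the motif size.
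\item For fixed motif size, constant internal conductance, a large constant $\rho$ and a polynomial gap, randomization reduces the cost from $N^{1+\Omega(1)}$ to $O(N\log N)$ probes (Theorem~\ref{thm:random}).
\end{itemize}

\section{Related Work}

We review the results that our bounds apply to and the sources of the tools that we use.

\subsection{Local and Higher-Order Clustering}
Spectral methods such as approximate PageRank~\cite{acl} recover a well-connected cluster from a typical seed when its conductance is small compared with its inverse mixing time~\cite{zlm}. Motif conductance~\cite{bgl} and MAPPR~\cite{mappr} bring the spectral approach to higher-order patterns. Flow methods for graphs~\cite{oz,pnorm} and hypergraphs~\cite{vbk} give guarantees in terms of the overlap between a seed set and the cluster. We study the cost of obtaining that overlap from one node. Once we have it, we use the local flow computation of~\cite{oz,vbk} on Lawler's network~\cite{lawler}.

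\subsection{Capacity Releasing Diffusion}
Let $\phi$ be the internal conductance. Wang et al.~\cite{crd} recover a cluster in a graph from any of its nodes, exploring volume $O(N)$, given a constant gap and $\rho=\Omega(\log N\log(1/\phi))$. Ibrahim and Gleich~\cite{hgcrd} state an analogue for motifs with $k$ nodes, with a gap of $\Omega(k)$ and $\rho=\Omega(\log(kN)/\phi)$. For constant $k$ and $\phi$, both requirements read $\rho=\Omega(\log N)$. Wang et al.\ expect that smoothness is unnecessary when the seed is well chosen. Our bounds concern arbitrary seeds, as their theorem does, and leave that expectation untouched.

\subsection{Query Lower Bounds}
Testing expansion or clusterability of a graph with $N$ nodes requires $\Omega(\sqrt N)$ queries~\cite{gr}, or $N^{1/2+\Omega(\phi_{\mathrm{out}})}$ when the clusters have external conductance $\phi_{\mathrm{out}}$~\cite{ckkmp}. See also~\cite{ps}. Adversaries that complete a graph after watching a deterministic algorithm are standard. They are used in~\cite{rs} to separate deterministic from randomized probes for labeling problems. Our randomized algorithm combines the collision counting of Goldreich and Ron~\cite{grexp} with recursive majority on a tree~\cite{mossel}. Trees of random walks also appear in recent work on sublinear clustering~\cite{taming}.

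\subsection{What is different here}
The testing bounds in~\cite{gr,ckkmp} are below the cost of reading one cluster, so they cannot limit a recovery guarantee such as that of CRD. Our bounds exceed that cost by a polynomial factor. To our knowledge, they are the first to show that the logarithm in the smoothness assumption is necessary.

\section{Local Cluster Quality}

Let $H$ be a finite $k$-uniform hypergraph without isolated nodes, such as the hypergraph of instances of a $k$-node motif. The degree $d(v)$ is the number of hyperedges containing $v$, and $\vol(S)=\sum_{v\in S}d(v)$. This is $\vol_M$ in~\cite{hgcrd}. We write $M(S,T)$ for the number of hyperedges that meet both $S$ and $T$, and $\cut(S)=M(S,\bar S)$. The volume $\vol_B$ counts only the hyperedges contained in $B$.

\textbf{Clusters.} The parameters are an integer $N$, an internal conductance $0<\phi\le1/k$, a gap $\sigma\ge1$ and a smoothness $\rho\ge1$. We put
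\[
b=\phi N/\sigma
\]
and suppose that $b\ge1$. A \emph{cluster} is a set $B$ with $N/2\le\vol(B)\le N$ that satisfies two assumptions.

\begin{assumption}[Gap]
We have $\cut(B)\le b$. For every $T\subseteq B$, at least $\phi\min\{\vol_B(T),\vol_B(B\setminus T)\}$ hyperedges contained in $B$ meet both $T$ and $B\setminus T$.
\end{assumption}

\begin{assumption}[Smoothness]
Every $T\subseteq B$ with $\vol(T)\le\vol(B)/2$ has $M(T,B\setminus T)\ge\rho\,M(T,\bar B)$.
\end{assumption}

These are the two assumptions of~\cite{hgcrd} with their factors left free. The restriction $\phi\le1/k$ loses at most a factor of four. Indeed, a $k$-uniform hypergraph has a cut with at least a quarter of the volume on each side, and its conductance is at most $4/k$.

\textbf{Local algorithms.} An algorithm receives $k$, the four parameters, a seed $s\in B$ and $d(s)$. Initially it has \emph{seen} only $s$. A \emph{probe} names a seen node $v$ and an index $i\le d(v)$. It returns the nodes of the $i$th hyperedge at $v$, with their degrees, and these nodes become seen. To \emph{open} $v$ is to make all $d(v)$ probes at $v$. The output is a set of seen nodes, and computation is free. CRD and HG-CRD, with fixed tie-breaking, are deterministic algorithms in this model.

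\textbf{Failure.} We say that $Q$ probes are \emph{insufficient} if every deterministic local algorithm has an input, with a cluster $B\ni s$, on which the nodes of $B$ seen in the first $Q$ probes have volume at most $\vol(B)/100$. Our inputs will always be the hypergraphs of $k$-cliques of simple graphs, and will have $\vol(B)\le\vol(H)/2$.

\section{A Lower Bound via Shrinking Boxes}

\subsection{The box graph}\label{sec:box}
Let $m=\lfloor\rho\rfloor+1$, and choose integers $n\ge2m$ and $h\ge1$. We first build a multigraph $G_0$. Its seed is the box $s=[n]^h$. In a box $U_1\times\dots\times U_h$, the first side with more than $m$ elements is \emph{active}. The \emph{children} of the box are obtained by deleting one element of the active side. A box with no active side is a \emph{leaf}. We include one node for each box that descends from $s$, so a box can have many parents. The \emph{level} of a box is the number of deleted elements.

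Edges are added level by level. Suppose that a box has $y$ edges from its parents in total, where $y=0$ for the seed. If its active side has size $u$, join it to each child by
\begin{equation}\label{eq:x}
x=\Big\lfloor\frac{y}{u-1-\rho}\Big\rfloor+1
\end{equation}
parallel edges. The denominator is at least $m-\rho>0$. If the box is a leaf, join it to the roots of $2y$ new, very deep, complete binary trees. All edges below the leaves are \emph{tree edges}. By symmetry, $u$, $x$ and $y$ depend only on the level.

Given a point $\omega\in[n]^h$, call a box \emph{real} if it contains $\omega$. All parents of a real box are real. A real box other than a leaf has exactly one child that is not real.

\subsection{From graphs to motifs}
We turn a multigraph into a $k$-uniform hypergraph by replacing each edge $vv'$ with a \emph{gadget}. The gadget has a new node $w$ and two hyperedges, obtained by adding $k-2$ new nodes to $\{v,w\}$ and another $k-2$ to $\{w,v'\}$. For $k=2$ the result is a simple bipartite graph. For $k\ge3$, form a graph by making each hyperedge a clique. Every clique with at least three nodes contains one of the added degree-one nodes, so the $k$-cliques are exactly the hyperedges.

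\subsection{The high-level argument}
We run the algorithm on the hypergraph of $G_0$. Each leaf contains only an $(m/n)^h$ fraction of the points. Hence, for some $\omega$, at most this fraction of the probes falls below real leaves. We then connect the unexplored edges below those leaves to a large new expander. The cluster consists of the real boxes, the explored tree nodes below them, and the expander. The algorithm receives the same answers as before, so it never sees the expander. Equation~\eqref{eq:x} makes the number of real edges grow just fast enough for this cluster to be smooth.

\subsection{Toy Example}
Take $\rho=1$, $n=4$ and $h=1$. The seed $\{1,2,3,4\}$ has one edge to each of the four triples. Each triple has two edges to each of its three pairs, and the six pairs are the leaves. If $\omega=1$, a real triple has one edge from above, four edges to real pairs, and two edges that leave the cluster. Its surplus of $4-1=3$ downward edges pays for those two leaks. Only half of the leaves are real. With $h$ coordinates, this fraction becomes $2^{-h}$.

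\subsection{Analysis}
We state the results here and prove them in the supplementary material. The first treats constant smoothness, and the second lets $\rho$ grow.

\begin{theorem}\label{thm:exact}
For every $\rho\ge1$ and $\varepsilon>0$ there is $c>0$ with the following property. For all $k\ge2$ and all parameters with $\phi\le c/k$ and $b\ge1/c$,
\[
c\,N\,b^{1/\rho-\varepsilon}/k
\]
probes are insufficient for deterministic local algorithms.
\end{theorem}

\begin{theorem}\label{thm:uniform}
There is an absolute constant $c>0$ such that, if $k\ge2$, $\phi\le1/(160k)$, $b\ge1/c$ and $1\le\rho\le(\log_2b)/20$, then $c\,N\,b^{1/(6\rho)}/k$ probes are insufficient for deterministic local algorithms.
\end{theorem}

When $\phi$ and $\sigma$ are constants, $b=\Theta(N)$ and Theorem~\ref{thm:exact} gives $\Omega(N^{1+1/\rho-\varepsilon})$. This exponent cannot be raised.

\begin{theorem}\label{thm:upper}
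Let $\rho>1$, $\sigma\ge100$ and $\kappa=\rho/(\rho-1)$. There is a deterministic local algorithm that, from any seed in a cluster $B$, makes $O(\kappa^2N\,b^{1/\rho})$ probes and returns a cluster $A$ with
\begin{equation}\label{eq:recover}
\vol(A\setminus B)\le3N/\sigma,\qquad \vol(B\setminus A)\le3N/\sigma.
\end{equation}
The implied constant is absolute.
\end{theorem}

The condition $\rho>1$ is needed. A seed joined by one edge to each of two expanders lies in two nearly disjoint clusters with $\rho=1$. Combining Theorems~\ref{thm:uniform} and~\ref{thm:upper} gives the threshold for locality.

\begin{corollary}
Fix $k\ge2$, $\phi\le1/(160k)$ and $\sigma\ge100$, and let $\rho=\rho(N)\ge2$. A deterministic local algorithm can achieve~\eqref{eq:recover} from every seed with $O(N)$ probes if and only if $\rho=\Omega(\log N)$. It can do so with $N(\log N)^{O(1)}$ probes if and only if $\rho=\Omega(\log N/\log\log N)$.
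\end{corollary}

The last result shows that Theorems~\ref{thm:exact} and~\ref{thm:uniform}, as stated, do not extend to randomized algorithms.

\begin{theorem}\label{thm:random}
Fix $k$, $\phi$ and $\delta\in(0,1)$. There is a constant $\rho_0$ such that, for $\rho\ge\rho_0$, $\sigma\ge N^\delta$ and large $N$, a randomized local algorithm achieves~\eqref{eq:recover} from any seed with probability at least $2/3$, using $O(N\log N)$ probes.
\end{theorem}

For $\phi=1/(160k)$, $\sigma=N^\delta$ and $\rho=\rho_0$, deterministic algorithms need $\Omega(N^{1+(1-\delta)/(6\rho_0)})$ probes for the same task.

\subsection{Theoretical Challenges}
Two points need care to obtain matching exponents.
\begin{itemize}
\item In the lower bound, the obvious example is a tree in which one of about $\rho$ children leaves the cluster. It loses a $1/\rho$ fraction per level but grows by a factor $\rho$, which suggests an exponent of only $1/(\rho\log\rho)$. Boxes share their children. One coordinate then thins the real leaves by a factor of order $n$ while the cluster grows by only $O(n^\rho)$.
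\item In the upper bound, a hyperedge can meet $T$, $B\setminus T$ and $\bar B$ at once. It counts toward smoothness, yet flow sent through it may leave the cluster. We therefore choose where to explore by a minimax argument over all possible clusters (Lemma~\ref{lem:frontier}).
\end{itemize}

\subsection{Running Time Discussion}
The lower bounds also bound running time. The algorithms of Theorems~\ref{thm:upper} and~\ref{thm:random} use exhaustive search, and we make no claim about their running time. They show what can be learned from a given number of probes.

\section{Discussion}

The assumptions of HG-CRD contain a factor $k$ in the gap, and factors $1/\phi$ and $\log N$ in the smoothness. As far as probes are concerned, the first two can be removed. The third is necessary for any deterministic algorithm that makes $O(N)$ probes from every seed. Two questions remain open. One is whether Theorem~\ref{thm:upper} can be achieved in polynomial time. The other is whether randomization gives nearly linear cost when the gap is constant or the internal conductance is small.

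\section{Supplementary Material}

\subsection{Proofs of the lower bounds}
We use the notation of Section~\ref{sec:box}. Let $E$ be the number of edges entering real leaves from above, which does not depend on $\omega$, and put
\[
g=\prod_{j=m}^{n-1}\frac{j}{j-\rho}.
\]

\begin{lemma}\label{lem:size}
$E\le h\,n2^n g^h$.
\end{lemma}
\begin{proof}
A real box with $y$ edges from above has $(u-1)x$ edges to real children, and~\eqref{eq:x} gives
\[
(u-1)x\le\frac{u-1}{u-1-\rho}\,y+n.
\]
The factors $(u-1)/(u-1-\rho)$ exceed one, and their product over $u=n,\dots,m+1$ is $g$. Since $m-1\le\rho$, we have $\binom{n-1}{m-1}=\prod_{j=m}^{n-1}j/(j-m+1)\le g$. So at most $g^i2^n$ real boxes have side $i+1$ active. Let $E_i$ count the edges entering real boxes at the level where the first $i$ sides have just reached size $m$. Then $E_0=0$ and $E_{i+1}\le g(E_i+n2^ng^i)$. Induction gives $E_i\le i\,n2^ng^i$.
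\end{proof}

\begin{lemma}\label{lem:adversary}
There is an absolute constant $b_0$ such that, if $\phi\le\rho/(40kn)$ and $b\ge\max\{b_0,100E\}$, then $Q=N(n/m)^h/(3000k)$ probes are insufficient.
\end{lemma}
\begin{proof}
\textbf{Choosing the point.}
Run the algorithm for at most $Q$ probes on the hypergraph of $G_0$, with trees of depth greater than $Q+N$. Each probe \emph{touches} the edge whose gadget contains the returned hyperedge. Since only seen nodes are probed, the touched edges form a connected subgraph containing $s$. A given leaf is real for an $(m/n)^h$ fraction of the points. So we can fix $\omega$ such that the number $t$ of touched tree edges below real leaves is at most $N/(3000k)$.

Let $P$ consist of the real boxes and the lower endpoints of these $t$ edges. An untouched tree edge with upper endpoint in $P$ is \emph{loose}. For $v\in P$, let $\ell(v)$ count the edges from $v$ to boxes that are not real. Let the \emph{surplus} $\Delta(v)$ be the number of its other downward edges minus the number of its edges from above. We claim that
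\begin{equation}\label{eq:surplus}
\Delta(v)\ge\rho\,\ell(v)\qquad\text{and}\qquad\Delta(v)\ge\frac{\rho}{2n}\,d(v).
\end{equation}
A real box other than a leaf has $\ell(v)=x$, $\Delta(v)=(u-1)x-y>\rho x$ and $d(v)=y+ux\le2nx$. A leaf or a tree node has $\ell(v)=0$ and $\Delta(v)=d(v)/3$, and $\rho/(2n)<1/4$. This proves~\eqref{eq:surplus}.

The surpluses sum to $E$ over the real boxes other than leaves, and to $2E$ over all real boxes. Using $E\le\phi N/100$, we get
\begin{equation}\label{eq:small}
\rho\sum_{v\in P}\ell(v)\le E,\qquad \vol(P)\le\frac{4nE}{\rho}+3t\le\frac{N}{500k}.
\end{equation}

\textbf{Closing the cluster.}
Let $q=\lfloor3N/(40k)\rfloor$, which is large because $N/k\ge b\ge b_0$. For every large $q$ there is a $10$-regular graph $C$ on $q$ nodes in which each set $T$ of at most $q/2$ nodes has at least $2|T|$ outgoing edges~\cite{bollobas}. There are at most $\vol(P)\le q$ loose edges. Delete the subtrees below them and attach them to distinct nodes of $C$ instead.

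Let $H$ be the hypergraph of the new multigraph, with all remaining labels and orderings kept. No touched gadget and no degree of a seen node has changed. Hence the algorithm makes the same probes on $H$ and receives the same answers.

Let $B_0=P\cup C$. Let $B$ consist of $B_0$ and the nodes of all gadgets of edges inside $B_0$. The edges of $C$ contribute $10kq\in[N/2,3N/4]$ to $\vol(B)$. All other contributions come from edges meeting $P$, and they total at most $2k\vol(P)\le N/250$. So $N/2\le\vol(B)\le N$. Every seen node of $B$ is in $P$ or is a new node of the gadget of an edge meeting $P$. The seen nodes of $B$ therefore have volume at most $N/250\le\vol(B)/100$. The trees outside $B$ ensure that $\vol(B)\le\vol(H)/2$. By~\eqref{eq:small}, $\cut(B)\le E/\rho\le b$.

\textbf{Checking the assumptions.}
For $T\subseteq B$, put $T_0=T\cap B_0$. Let $z$ count the gadgets inside $B$ that meet both $T$ and $B\setminus T$. Each of them contains a hyperedge that meets both sets. Call $T$ \emph{light} if $|T\cap C|\le q/2$. At least one of $T$ and $B\setminus T$ is light.

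Suppose that $T$ is light. Orient downward the edges inside $B_0$ that meet $P$. Each node of $C$ receives at most one of them. So the net number leaving $T_0$ is at least $\sum_{v\in T\cap P}\Delta(v)-|T\cap C|$. In addition, at least $2|T\cap C|$ edges of $C$ leave $T_0$. Thus
\[
z\ge\sum_{v\in T\cap P}\Delta(v)+|T\cap C|.
\]
Nodes of $C$ have degree at most $11$. With~\eqref{eq:surplus}, this gives
\[
z\ge\rho\,M(T,\bar B)\qquad\text{and}\qquad z\ge\frac{\rho}{10n}\vol(T_0).
\]
A gadget meeting $T$ has an endpoint in $T_0$ or is counted by $z$. Hence
\[
\vol(T)\le2k(\vol(T_0)+z)\le\frac{40kn}{\rho}\,z\le z/\phi.
\]
Applied to the light side of a cut, this proves Assumption~1. We have also proved Assumption~2 for light sets. Finally, suppose that $T$ is not light and $\vol(T)\le\vol(B)/2$. Then
\[
z\ge\phi\vol(B\setminus T)\ge\phi N/4\ge E\ge\rho\,M(T,\bar B).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
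We may assume $\varepsilon<1/\rho$. For fixed $\rho$, we have $\ln g=\rho\ln n+O(1)$ as $n\to\infty$. Fix $n\ge2m$ such that $n/m\ge(2g)^{1/\rho-\varepsilon}$. Let $h$ be the largest integer with $100\,n2^n(2g)^h\le b$. If $c$ is small, then $h\ge1$, $b\ge b_0$ and $\phi\le\rho/(40kn)$. Since $h\le2^h$, Lemma~\ref{lem:size} gives $100E\le b$. By maximality, $(2g)^h=\Omega(b)$, so $(n/m)^h=\Omega(b^{1/\rho-\varepsilon})$, with constants depending only on $\rho$ and $\varepsilon$. Now apply Lemma~\ref{lem:adversary}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Use the construction with $\rho'=\lceil\rho\rceil$, since its clusters also have smoothness $\rho$. Take $m=\rho'+1$ and $n=2m\le6\rho$. Then $\rho'/(40kn)\ge1/(160k)$ and $g=\binom{n-1}{\rho'}\le2^{n-1}$. Lemma~\ref{lem:size} gives $E\le2^{n(h+2)}$. Let $h=\lfloor\log_2(b/100)/n\rfloor-2$, so that $100E\le b$. We have $h\ge1$ for large $b$, because $3n\le0.9\log_2b$. Lemma~\ref{lem:adversary} applies with $(n/m)^h=2^h\ge(b/100)^{1/(6\rho)}/8$.
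\end{proof}

\subsection{Proof of the deterministic upper bound}
From now on, $\rho>1$, $\sigma\ge100$ and $\psi=\phi/3$.

\begin{lemma}\label{lem:expand}
If $B$ is a cluster, $T\subseteq B$ and $\vol(T)\le\vol(B)/2$, then $M(T,B\setminus T)\ge\psi\vol(T)$.
\end{lemma}
\begin{proof}
Cut hyperedges contribute at most $kb\le N/100$ to $\vol(B)$. So $\vol_B(B\setminus T)\ge\vol(B)/4\ge\vol_B(T)/2$, and Assumption~1 gives $M(T,B\setminus T)\ge\phi\vol_B(T)/2$. By Assumption~2 and $k\le1/\phi$,
\[
\vol(T)\le\vol_B(T)+kM(T,\bar B)\le(3/\phi)M(T,B\setminus T).\qedhere
\]
\end{proof}

Suppose that we have opened a set $X$, starting from $s$, and made no other probes. Let $Y$ be the set of seen nodes outside $X$. Call a hyperedge \emph{known} if it meets $X$. A set $A\subseteq X\cup Y$ is \emph{plausible} if it contains $s$, cuts at most $b$ known hyperedges, and satisfies
\[
M(T,A\setminus T)\ge\rho\,M(T,\bar A)\qquad\text{for all }T\subseteq A\cap X.
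\]
This can be checked without further probes. The set $B\cap(X\cup Y)$ is plausible as long as $\vol(B\cap X)\le\vol(B)/2$.

\begin{lemma}\label{lem:frontier}
If $Y\ne\emptyset$, there is a probability distribution $\mu$ on $Y$ such that every plausible set $A$ has
\[
\mu(A\cap Y)\ge\eta:=\tfrac12(2\kappa b)^{-1/\rho}.
\]
\end{lemma}
\begin{proof}
We may assume that a plausible set exists. Let $A$ be drawn from any distribution on plausible sets. Put $p(v)=\Pr[v\in A]$ and $\lambda=\max_{v\in Y}p(v)$. By the minimax theorem, it suffices to prove $\lambda\ge\eta$. We may assume $\lambda<1/2$.

For a known hyperedge $e$, let $\alpha_e$ and $\beta_e$ be the minimum and maximum of $p$ on $e$. It is cut with probability at least $\beta_e-\alpha_e$. Thus $\sum_e(\beta_e-\alpha_e)\le b$.

Fix $t\in(\lambda,1/2)$ and let $T=\{v\in A:p(v)>t\}\subseteq X$. Only hyperedges with $\beta_e>t$ can meet $T$. For such a hyperedge, let $l_e$ be the probability that it meets both $T$ and $\bar A$. Considering its two extreme nodes gives $l_e\ge\beta_e-\alpha_e$.

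If $\alpha_e>t$, then $e$ cannot meet $A\setminus T$. If $\alpha_e\le t$, then $e$ meets both $T$ and $A\setminus T$ with probability at most $\Pr[e\subseteq A]+l_e\le\alpha_e+l_e$. In this second case, its expected contribution to $M(T,A\setminus T)-\rho M(T,\bar A)$ is at most
\[
\alpha_e-(\rho-1)l_e\le\beta_e-\rho(\beta_e-\alpha_e).
\]
Plausibility therefore implies
\[
0\le\sum_e\Big(\beta_e\,\mathbf 1[\alpha_e\le t<\beta_e]-\rho(\beta_e-\alpha_e)\,\mathbf 1[t<\beta_e]\Big).
\]
Multiply by $\rho t^{\rho-1}$ and integrate over $(\lambda,1/2)$. Write $W(x)=\min\{x,1/2\}^\rho$. The first indicator integrates to at most $W(\beta_e)-W(\alpha_e)$, and the second to at least $W(\beta_e)-\lambda^\rho$. Hence
\begin{equation}\label{eq:slack}
\sum_e f(\alpha_e,\beta_e)\le\rho\,b\,\lambda^\rho,\qquad
f(\alpha,\beta):=\rho(\beta-\alpha)W(\beta)-\beta\big(W(\beta)-W(\alpha)\big).
\end{equation}
We claim that $f(\alpha,\beta)$ is at least $(\rho-1)2^{-\rho}$ times the length of $[\alpha,\beta]\cap[1/2,1]$.
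\begin{itemize}
\item \textbf{Case 1:} $\beta\le1/2$. Convexity gives $\beta^\rho-\alpha^\rho\le\rho\beta^{\rho-1}(\beta-\alpha)$, so $f\ge0$.
\item \textbf{Case 2:} $\alpha\ge1/2$. Here $f=\rho2^{-\rho}(\beta-\alpha)$.
\item \textbf{Case 3:} $\alpha<1/2<\beta$. On $[1/2,1]$, the function $f(\alpha,\cdot)$ is affine with slope $(\rho-1)2^{-\rho}+\alpha^\rho$. It is nonnegative at $1/2$ by Case~1.
\end{itemize}
The known hyperedges connect $s$, where $p=1$, to $Y$, where $p<1/2$. So their intervals cover $[1/2,1]$. Now~\eqref{eq:slack} gives $(\rho-1)2^{-\rho-1}\le\rho b\lambda^\rho$, which is $\lambda\ge\eta$.
\end{proof}

\begin{lemma}\label{lem:finish}
Given $s\in B$ and an opened set $X$ with $\vol(X\cap B)\ge\vol(B)/2$, a cluster $A$ satisfying~\eqref{eq:recover} can be found deterministically with at most $2\kappa\vol(X)$ further probes.
\end{lemma}
\begin{proof}
\textbf{A local minimum cut.}
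Let $\theta=\psi/(2\kappa)$. Following~\cite{oz,vbk}, we minimize
\[
F(S)=\cut(S)+\theta\vol(S\setminus X)+\psi\vol(X\setminus S).
\]
Join a source to each $v\in X$ with capacity $\psi d(v)$, and join each $v\notin X$ to a sink with capacity $\theta d(v)$. Represent a hyperedge $e$ by a unit arc $e^-\to e^+$ and infinite arcs $v\to e^-$ and $e^+\to v$ for $v\in e$. Minimum cuts of this network give minimizers of $F$.

Augment along shortest paths, and open a node outside $X$ only when its sink arc is saturated. A breadth-first search stops at the first node with an unsaturated sink arc, so it scans only opened nodes. Sink arcs stay saturated, and the total flow is at most $\psi\vol(X)$. The newly opened volume is therefore at most $2\kappa\vol(X)$. At termination, the nodes reachable from the source are opened and form a minimizer $S$.

\textbf{The cut contains $B$.}
Suppose that $T=B\setminus S$ is nonempty, and put $R=B\cap S$. Submodularity gives
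\[
\cut(S\cup B)-\cut(S)\le\cut(B)-\cut(R)=M(T,\bar B)-M(T,R).
\]
In the last difference, the hyperedges that meet all three parts cancel. Thus
\[
F(S\cup B)-F(S)\le M(T,\bar B)-M(T,R)+\theta\vol(T\setminus X)-\psi\vol(T\cap X).
\]
If $\vol(T)\le\vol(B)/2$, Assumption~2 and Lemma~\ref{lem:expand} bound this by $(\theta-\psi/\kappa)\vol(T)<0$. Otherwise, use $M(T,R)\ge\psi\vol(R)$, $\vol(T\setminus X)\le\vol(B)/2$ and $\vol(T\cap X)\ge\vol(B)/2-\vol(R)$. Since $\theta\le\psi/2$, the bound is at most $b-\psi\vol(B)/4<0$. Both cases contradict minimality, so all of $B$ is opened.

\textbf{Identifying the cluster.}
Search the subsets of the opened nodes for a cluster $A\ni s$. This needs no probes, and $B$ is one solution. Let $T=A\cap B$. If $T$ had at most half the volume of both $A$ and $B$, then
\[
M(T,B\setminus T)\le M(T,\bar A)\le\frac{M(T,A\setminus T)}{\rho}\le\frac{M(T,\bar B)}{\rho}\le\frac{M(T,B\setminus T)}{\rho^2}.
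\]
This would force $M(T,B\setminus T)=0$, contrary to Lemma~\ref{lem:expand}. So $\vol(T)>N/4$. The same lemma gives
\[
\psi\min\{\vol(T),\vol(B\setminus A)\}\le M(T,B\setminus T)\le\cut(A)\le b.
\]
As $b/\psi=3N/\sigma<N/4$, we get $\vol(B\setminus A)\le3N/\sigma$. The other bound is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Open $s$. Each newly seen node starts with no credit. Add credit continuously to the nodes $v\in Y$ at the rates $\mu(v)$ of Lemma~\ref{lem:frontier}. When the credit of $v$ reaches $d(v)$, open it and recompute $\mu$. Stop when the total credit reaches $N/\eta$ or $Y$ is empty. The opened volume is at most $d(s)+N/\eta=O(\kappa Nb^{1/\rho})$.

Suppose that $\vol(B\cap X)\le\vol(B)/2$ at the end. Then $Y$ was never empty, by Lemma~\ref{lem:expand}, and the seen part of $B$ was always plausible. So $B\setminus\{s\}$ received credit at least $N$. But it can hold at most $\vol(B)-d(s)<N$, a contradiction. Lemma~\ref{lem:finish} completes the proof.
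\end{proof}

\subsection{Proof of the randomized upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
By Lemma~\ref{lem:finish}, it suffices to find a seen set of volume $O(N)$ that contains half of the volume of $B$. Put $R=N^{\delta/10}$, and take $\rho_0\ge100$.

\textbf{Walks.}
A step from $v$ chooses a uniform hyperedge at $v$ and then a uniform node of that hyperedge. It costs one probe. For the analysis, define the \emph{confined} walk on $B$, which stays put and is \emph{flagged} whenever it chooses a cut hyperedge. The two walks can be coupled to agree until the first flag.

The confined walk is reversible, has nonnegative eigenvalues, and has stationary distribution $\pi(v)=d(v)/\vol(B)$. If $\vol(T)\le\vol(B)/2$, at least $M(T,B\setminus T)-M(T,\bar B)\ge\psi\vol(T)/2$ hyperedges inside $B$ are cut by $T$. So the chain has conductance at least $\psi/4$. A reversible chain of conductance $\Phi$ has spectral gap at least $\Phi^2/2$~\cite{sj}. Hence, after $\tau=O(\phi^{-2}\log N)$ or more steps, the confined walk is within total variation distance $N^{-3}$ of $\pi$ from any start.

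Each step is flagged with probability at most $1/\rho_0$. If $d(v)\le\vol(B)/2$, this follows from Assumption~2 for $\{v\}$. Otherwise the probability is at most $4b/N=o(1)$. Call $v\in B$ \emph{good} if a $\tau$-step walk from $v$ is flagged with probability at most $R^{-4}$. From $\pi$, that probability is at most $\tau kb/\vol(B)\le2\tau R^{-10}$. By Markov's inequality, the nodes that are not good have $\pi$-mass at most $R^{-5}$.

\textbf{A tree of candidates.}
Take a complete ternary tree of depth $\lceil\tau/r\rceil$, where $r=\lfloor\rho_0/100\rfloor$. Place its root at $s$, and place each child at the end of an independent $r$-step walk from its parent. Call its leaves \emph{candidates}. If $\rho_0$ is a large enough constant, there are at most $R$ of them. A \emph{majority} is the set of candidates obtained by keeping two children of the root, two children of each of those, and so on. Any two majorities intersect.

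Consider the confined version of this tree. Let $f_j$ be the maximum, over starting nodes, of the probability that a tree of depth $j$ has no majority reached without flags. Then $f_0=0$ and $f_{j+1}\le3(f_j+0.01)^2$, so $f_j\le0.01$ for all $j$. By a union bound, all confined candidates are good with probability $1-o(1)$. Thus the actual tree has a majority of good candidates with probability at least $0.99-o(1)$. Condition on such a tree.

\textbf{Comparing candidates.}
A \emph{port} is a pair $(v,i)$ with $1\le i\le d(v)$, and it is good if $v$ is good. From each candidate $z$, run $J=\lceil N/R^2\rceil$ independent $\tau$-step walks and choose a uniform port at each endpoint. Let $Z_z$ be the set of ports obtained, and let $a(z)$ be the number of good ones. This takes $O(RJ\tau)=O(N)$ probes. We claim that, with probability $1-o(1)$, every good candidate $z$ and every other candidate $z'$ satisfy
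\begin{equation}\label{eq:match}
a(z)=(1-o(1))J,\qquad |Z_z\cap Z_{z'}|=\frac{a(z')J}{\vol(B)}+o(J^2/N).
\end{equation}
To see this, fix $Z_{z'}$ and couple the samples from $z$ with $J$ independent uniform ports of $B$. By Chernoff bounds, $O(J/R^4)=o(J^2/N)$ samples disagree or are not good, and $O(J^2/N)=o(J)$ uniform samples repeat an earlier one. The expected number of good ports of $Z_{z'}$ hit by the uniform samples is $(1+o(1))a(z')J/\vol(B)$. Chernoff bounds also hold for such occupancy counts~\cite{dr}, so the deviation is $o(J^2/N)$. Since $R\le N^{1/10}$, each estimate fails with probability $\exp(-N^{\Omega(1)})$. A union bound proves~\eqref{eq:match}.

Say that $z$ and $z'$ \emph{match} if they are the same candidate or $|Z_z\cap Z_{z'}|\ge J^2/(2N)$. By~\eqref{eq:match}, all good candidates match each other, and any $z'$ that matches a good candidate has $a(z')\ge J/5$. Choose a candidate $z^*$ that matches every member of some majority. One exists, because the good majority does. Since majorities intersect, $z^*$ matches a good candidate. So at least a fifth of the ports in $Z_{z^*}$ are good.

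\textbf{Covering half of the cluster.}
Run $110N$ walks of length $\tau$, each from the node of an independent uniform port in $Z_{z^*}$. Let $X$ be the set of nodes $v$ at which at least $d(v)$ walks end. Then $\vol(X)\le110N$.

With probability $1-o(1)$, at least $20N$ walks start at good nodes. Couple the endpoints of $20N$ of them with independent samples from $\pi$. With probability $1-o(1)$, only $o(N)$ disagree. A node $v\in B$ expects at least $20d(v)$ of these samples, and it receives fewer than $2d(v)$ with probability at most $e^{-8}$. By Markov's inequality, with probability at least $0.99$ the nodes receiving at least $2d(v)$ samples have volume at least $0.9\vol(B)$. Such a node is missing from $X$ only if at least $d(v)$ of its samples disagree, so only $o(N)$ of this volume is missing. Hence $\vol(X\cap B)\ge\vol(B)/2$.

Open $X$ and apply Lemma~\ref{lem:finish}. The total number of probes is $O(N\tau)=O(N\log N)$, and the success probability is at least $0.98-o(1)$.
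\end{proof}

\end{document}
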